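# Arbitrarily flat adjoint states in a pointwise tracking optimal control problem for a fractional PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much growth of a pointwise tracking cost survives when the regularization parameter $\alpha$ tends to zero. The state equation is $(-\Delta)^su+cu=q$ in a convex polygon, with the spectral fractional Laplacian and a smooth, compactly supported $c\ge0$. The controls satisfy box constraints and the desired values are unreachable. For $s=1$ and $N$ observation points, an interior growth estimate with exponent $2N$ holds uniformly for small $\alpha$. We prove that for $s\in(1/2,1)$ no exponent works for all data once $N\ge N_s$, where $N_s$ is explicit and equals $2$ for $s\ge5/6$. For every exponent and every $\varepsilon>0$, there are data for which the growth constant is $O(\alpha^{1-\varepsilon})$ and the regularization error is at least of order $\alpha^\varepsilon$. The reason is that, up to a dilation, an adjoint state with these $N$ Dirac sources can have any prescribed nonzero Taylor polynomial.

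**Key words.** Optimal control, spectral fractional Laplacian, pointwise tracking, Dirac measures, growth conditions, bang-bang controls, vanishing order.

**MSC codes.** 35B05, 35R06, 35R11, 49K20, 49K40.

## 1. Introduction

The purpose of this work is to decide whether growth estimates for pointwise tracking in fractional diffusion can be made independent of the regularization parameter. Let $\Omega\subset\mathbb R^2$ be a bounded, convex polygon and $s\in(\frac12,1]$. Let $\mathcal D\subset\Omega$ consist of $N$ points, let $\{u_z\}_{z\in\mathcal D}\subset\mathbb R$, and let $0\le c\in C_0^\infty(\Omega)$. For $\alpha\ge0$ we minimize

$$
j_\alpha(q):=\frac12\sum_{z\in\mathcal D}|\mathcal Sq(z)-u_z|^2+\frac\alpha2\|q\|_{L^2(\Omega)}^2
\tag{1.1}
$$

over $\mathbb Q_{ad}:=\{q\in L^2(\Omega):|q|\le1\}$, where $u=\mathcal Sq$ solves

$$
(-\Delta)^su+cu=q\quad\text{in }\Omega .
\tag{1.2}
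$$

Here $(-\Delta)^s$ is the spectral power of the Dirichlet Laplacian. We denote a minimizer by $q_\alpha$.

For $s<1$ and $\alpha>0$, this is the problem of Otárola and Salgado [18] with nonlinearity $\mathfrak a(x,u)=c(x)u$. Their second order sufficient condition holds automatically, and their final result [18, Theorem 5.9] gives quadratic growth. To measure the dependence on $\alpha$, let $\tau\ge2$ and let $K\subset\Omega\setminus\mathcal D$ be compact with nonempty interior. Define $\mathfrak g_\alpha(\tau,K)$ as the largest constant such that

$$
j_\alpha(q)\ge j_\alpha(q_\alpha)+\mathfrak g_\alpha(\tau,K)\,\|q-q_\alpha\|_{L^2(K)}^\tau\qquad\forall q\in\mathbb Q_{ad}.
\tag{1.3}
$$

The regularization term alone gives $\mathfrak g_\alpha\gtrsim\alpha$. One expects more when the desired values are *unreachable*, that is, when $\min j_0>0$, because then $q_0$ is unique and bang-bang. For $s=1$ this expectation is correct. Classical arguments give, for small $\alpha$,

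$$
\mathfrak g_\alpha(2N,K)\gtrsim1,\qquad\|q_\alpha-q_0\|_{L^2(K)}\lesssim\alpha^{1/(2N)}
$$

(Corollary 5.2). The constants depend on the data, but the exponents depend only on $N$.

We show that there is no such result for $s\in(\frac12,1)$. Set

$$
k_s:=\begin{cases}1,&s\in[\frac56,1),\\[2pt] \big\lceil\big(2(2s-1)^{-2}\big)^{1/s}\big\rceil,&s\in(\frac12,\frac56),\end{cases}
\qquad N_s:=1+\frac{k_s(k_s+1)}2 .
\tag{1.4}
$$

Fix any $\Omega$, any $\mathcal D$ with $N\ge N_s$, and any $K$. For all $\tau\ge2$ and $\varepsilon>0$ we construct a coefficient $c$ and unreachable desired values such that, for small $\alpha>0$,

$$
\mathfrak g_\alpha(\tau,K)\lesssim\alpha^{1-\varepsilon},\qquad\mathfrak g_0(\tau,K)=0,\qquad\|q_\alpha-q_0\|_{L^2(K)}\gtrsim\alpha^\varepsilon
\tag{1.5}
$$

(Theorem 5.3). Thus the power of $\alpha$ in the bound $\mathfrak g_\alpha\gtrsim\alpha$ cannot be lowered for this class of problems, however large an exponent $\tau$ one accepts.

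The main difficulty lies in the adjoint problem

$$
(-\Delta)^sp+cp=\mu\quad\text{in }\Omega,\qquad\mu=\sum_{z\in\mathcal D}\mu_z\delta_z .
\tag{1.6}
$$

For $s=1$, an interior zero of a nontrivial $p$ has order at most $N-1$. Our main result, Theorem 4.7, states that for $s\in(\frac12,1)$ and $N\ge N_s$, every nonzero polynomial is, up to a dilation, a Taylor polynomial of some solution of (1.6). For $s\ge\frac56$ two points suffice. This is optimal, since a solution with one source does not change sign. We do not claim that $N_s$ is optimal for $s<\frac56$.

Pointwise tracking has been analyzed in [2] for semilinear equations with $s=1$, and in [18, 19] for the spectral fractional Laplacian, in each case with $\alpha>0$. Growth and error estimates for bang-bang problems are usually derived from an assumed bound $|\{|p|\le t\}|\lesssim t^\kappa$; see [6, 9, 22]. Our examples show that $\kappa$ cannot be bounded below in terms of $s$, $\Omega$, and $\mathcal D$. The planar bound for $s=1$ follows the nodal arguments of Cheng [7] and Alessandrini [1]. Related bounds on eigenvalue multiplicities are known to fail in dimension three [8].

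For fractional equations with smooth potentials, vanishing orders are finite [11], and quantitative bounds for eigenvalue problems appear in [20]. Arbitrary local behavior of $s$-harmonic functions was discovered by Dipierro, Savin, and Valdinoci [10]; see also [13]. In those works the exterior data range over an infinite dimensional linear space. Here the sources lie in a fixed $N$-dimensional space, and the only other freedom is a nonnegative absorption. Recent examples show that second eigenfunctions of nonlocal operators can have additional nodal domains [3], even arbitrarily many in the plane [24]. These results count nodal domains, whereas (1.5) requires zeros of arbitrarily high order. To our knowledge, such zeros have not been constructed before for (1.6) with a fixed number of sources.

The paper is arranged as follows. Section 2 introduces the extension problem and its homogeneous solutions. In Section 3 we find a scale invariant potential under which a solution associated with degree $k$ vanishes faster than one associated with degree $k+1$. Section 4 uses this crossing to raise the vanishing order, one range of scales at a time, in a manner reminiscent of Meshkov's construction [16]. Section 5 treats the control problem.

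## 2. Notation

In Sections 2–4, $s\in(\frac12,1)$. We write $A\lesssim A'$ if $A\le CA'$ with $C$ independent of the quantities being varied. We place the origin at an arbitrary point of $\Omega\setminus\mathcal D$, and fix an open disc $B$ centered there with $\bar B\subset\Omega\setminus\mathcal D$.

Points of $\mathbb R^3_+$ are $X=(x,y)$ with $x\in\mathbb R^2$ and $y>0$. The disc and the upper half ball of radius $R$ about the origin are $B_R$ and $B_R^+$. The upper unit hemisphere is $S$, and its boundary $\mathbb S^1$ is parametrized by the angle $\theta$. A function and its trace on $\{y=0\}$ share the same symbol. The space $\mathbb P_k$ consists of the polynomials in $x$ of degree at most $k$. The letter $\mu$ always denotes a measure as in (1.6).

### 2.1. The spectral fractional Laplacian and its extension

Let $\mathscr C$ be the set of measurable $c\ge0$ on $\mathbb R^2$ for which $|x|^{2s}c$ is bounded. Define

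$$
w:=\frac{2^{2s-1}\Gamma(s)}{\Gamma(1-s)}\,y^{1-2s},\qquad
\mathcal E_c(U,V):=\int_{\mathbb R^3_+}w\,\nabla U\cdot\nabla V\,dX+\int_{\mathbb R^2}c\,UV\,dx .
$$

For open $O\subset\mathbb R^2$, let $\mathbb V(O)$ be the completion of $C_0^\infty(O\times[0,\infty))$ with respect to $\mathcal E_0$. Set $\mathbb V:=\mathbb V(\mathbb R^2)$ and $H_R:=H^1(B_R^+,w)$. *Local convergence* means convergence in every $H_R$.

By the Hardy inequalities [11, Section 2], $\mathbb V\hookrightarrow H_R$ and

$$
\int_{\mathbb R^2}\frac{V^2}{|x|^{2s}}\lesssim\|V\|_{\mathbb V}^2,\qquad
\int_{B_R}\frac{W^2}{|x|^{2s}}+\int_{B_R^+}w\frac{W^2}{|X|^2}\lesssim\|W\|_{H_R}^2 .
\tag{2.1}
$$

Hence $\mathcal E_c$ is bounded and coercive on $\mathbb V$ for $c\in\mathscr C$. The trace also maps $\mathbb V$ continuously into $L^{2/(1-s)}(\mathbb R^2)\subset L^4_{loc}(\mathbb R^2)$.

We call $W\in H_R$ a *$c$-solution* in $B_R^+$ if $\mathcal E_c(W,V)=0$ for all $V\in C_0^\infty(B_R^+\cup B_R)$. It is *entire* if this holds for every $R$. We use the following facts, also for half balls with other centers.

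- **(R1)** A $c$-solution is real analytic in $\{y>0\}$.
- **(R2)** If $c$ is bounded, its trace is continuous and $\|W\|_{L^\infty(B_{R/2})}\lesssim\|W\|_{H_R}$; see [14] and [11, Proposition 3.2].
- **(R3)** If $c$ is smooth, its trace is smooth, by difference quotients in $x$. If also $W\not\equiv0$, every zero of the trace has finite order [11, Theorems 1.3 and 4.1].

Following Stinga and Torrea [21], we use the Dirichlet heat semigroup of $\Omega$ to define

$$
U_{0,\mu}(x,y):=\frac1{\Gamma(s)}\int_0^\infty e^{-y^2/(4t)}(e^{t\Delta}\mu)(x)\,t^{s-1}\,dt .
$$

This function solves $\operatorname{div}(w\nabla U)=0$ in $\Omega\times(0,\infty)$ and has trace $(-\Delta)^{-s}\mu\in L^2(\Omega)$. For $x\notin\mathcal D$ it is smooth in $(x,y^2)$ up to $y=0$, so its conormal derivative vanishes there.

For $c\in\mathscr C$ we set $U_{c,\mu}:=U_{0,\mu}+Z$, where

$$
Z\in\mathbb V(\Omega):\qquad\mathcal E_c(Z,V)=-\int_\Omega c\,U_{0,\mu}V\,dx\quad\forall V\in\mathbb V(\Omega).
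\tag{2.2}
$$

If $c$ is bounded, the extension theorem [4, 21] shows that the trace of $U_{c,\mu}$ is the unique solution $p$ of (1.6) in the sense of [18, Theorem 3.1]. In that case, if $\mu\ne0$, analyticity shows that $U_{c,\mu}$ vanishes on no open subset of $\Omega\times(0,\infty)$.

Finally, we define the dilations $W^r(X):=W(rX)$ and $c^r(x):=r^{2s}c(rx)$. If $W$ is a $c$-solution, then $W^r$ is a $c^r$-solution.

### 2.2. Homogeneous solutions

For $0\le\sigma\in C(\mathbb S^1)$, the potential $c_\sigma:=\sigma(\theta)|x|^{-2s}$ is dilation invariant. On $\mathbb Y:=H^1(S,w)$ consider the form

$$
\mathfrak q_\sigma(\psi,\chi):=\int_Sw\,\nabla_S\psi\cdot\nabla_S\chi+\int_{\mathbb S^1}\sigma\psi\chi\,d\theta .
$$

It has an $L^2(S,w)$-orthonormal basis of eigenfunctions $\psi_j$; cf. [11, Section 2.1]. We write the eigenvalues as $\lambda(\gamma_j)$, where

$$
\lambda(\gamma):=\gamma(\gamma+2-2s),\qquad0\le\gamma_1\le\gamma_2\le\dots\to\infty .
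$$

The entire $c_\sigma$-solution $\Psi_j:=|X|^{\gamma_j}\psi_j(X/|X|)$ is called a *mode* with *exponent* $\gamma_j$.

**Lemma 2.1** (expansion). *Let $W$ be a $c_\sigma$-solution in $B_\rho^+$. Then $W=\sum_j\ell_j(W)\Psi_j$ in $H_\rho$, where*

$$
\ell_j(W):=r^{-\gamma_j}\int_Sw\,W^r\psi_j
\tag{2.3}
$$

*does not depend on $r\in(0,\rho]$. If $\ell_j(W)=0$ whenever $\gamma_j<\gamma$, then, for fixed $R$ and all $r\le\rho/R$,*

$$
\|W^r\|_{H_R}\lesssim r^\gamma\|W\|_{H_\rho}.
\tag{2.4}
$$

*Proof.* The function $f(r)=\int_SwW^r\psi_j$ solves $(r^{3-2s}f')'=\lambda(\gamma_j)r^{1-2s}f$. It is therefore a combination of $r^{\gamma_j}$ and $r^{2s-2-\gamma_j}$, and finite energy excludes the second power. The modes are orthogonal for the squared norm

$$
\int_{B_R^+}w\big(|\nabla W|^2+|X|^{-2}W^2\big)+\int_{B_R}c_\sigma W^2,
$$

which is equivalent to $\|W\|_{H_R}^2$ by (2.1). Parseval's identity and homogeneity give both claims. $\square$

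For a polynomial $P(x)$, define

$$
\hat P:=\sum_{l\ge0}\frac{(-1)^ly^{2l}\Delta^lP}{4^l\,l!\,(1-s)_l},\qquad
\check P:=y^{2s}\sum_{l\ge0}\frac{(-1)^ly^{2l}\Delta^lP}{4^l\,l!\,(1+s)_l},
\tag{2.5}
$$

where $(a)_l=a(a+1)\cdots(a+l-1)$. Both functions lie in every $H_R$ and solve $\operatorname{div}(w\nabla U)=0$. The first is an entire $0$-solution with trace $P$. The second has zero trace.

**Lemma 2.2** (the case $\sigma=0$). *For $\sigma=0$ the exponents are the nonnegative integers, and the modes with exponent $k$ span $\{\hat P:P\text{ homogeneous of degree }k\}$.*

*Proof.* Since $y^2=1-|x|^2$ on $S$, the map $P\mapsto\hat P|_S$ sends $\mathbb P_k$ into itself. It is injective, because homogeneous parts of different degrees give orthogonal eigenfunctions. Hence it is onto. Polynomials in $x$ are dense in $L^2(S,w)$, so there are no other eigenfunctions. $\square$

If $W$ is a $0$-solution near the origin, let $J_kW\in\mathbb P_k$ be the trace of the part of its expansion with exponents at most $k$. By (2.4) and (R2),

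$$
W(x,0)=J_kW(x)+O(|x|^{k+1}).
\tag{2.6}
$$

This implies a known unique continuation property.

- **(R4)** If the trace of a $c$-solution vanishes on a disc, the solution vanishes in a half ball with the same center.

Indeed, it is then a $0$-solution there, and all its coefficients vanish by (2.6).

## 3. A crossing of exponents

We say that $W$ has *parity $k$* if $W(-x,y)=(-1)^kW(x,y)$. If $\sigma$ is $\pi$-periodic, we choose each mode to be even or odd in this sense. We denote the exponents of the modes of parity $k$ by $\gamma_1^{[k]}(\sigma)\le\gamma_2^{[k]}(\sigma)\le\cdots$.

Let $n_k$ be the dimension of the space of polynomials in $\mathbb P_k$ of parity $k$. Lemma 2.2 gives

$$
\gamma^{[k]}_{n_k}(0)=k,\qquad\gamma^{[k+1]}_{n_{k-1}+1}(0)=k+1,\qquad\gamma^{[k]}_{n_k+1}(0)=k+2 .
\tag{3.1}
$$

A potential can reverse the order of the first two numbers.

**Theorem 3.1** (crossing). *For every $k\ge k_s$ there is a positive, $\pi$-periodic $\sigma\in C(\mathbb S^1)$ such that*

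$$
\gamma^{[k+1]}_{n_{k-1}+1}(\sigma)<\gamma^{[k]}_{n_k}(\sigma).
\tag{3.2}
$$

*Proof.* The argument has five steps.

*Step 1. Reduction to point masses.* The trace maps $\mathbb Y$ into $H^s(\mathbb S^1)$, which embeds compactly in $C(\mathbb S^1)$ because $s>\frac12$. Thus $\mathfrak q_\sigma$ and its exponents are defined for every finite measure $\sigma\ge0$. Moreover, weak-$*$ convergence of measures implies uniform convergence of the forms on the unit ball of $\mathbb Y$, and hence convergence of each exponent. Since we may mollify and add a small constant, it suffices to prove (3.2) for a $\pi$-periodic measure.

We take $\sigma=M|\nu|$, with $M$ large and

$$
\nu:=\delta_{\pi/6}+\delta_{-\pi/6}-\delta_{5\pi/6}-\delta_{-5\pi/6}\quad(k=1),\qquad
\nu:=\sum_{l=0}^{2k-1}(-1)^l\delta_{l\pi/k}\quad(k\ge2).
$$

The support of $\nu$ lies on at most $k+1$ lines through the origin. The measure $\nu$ is even in $\theta$. For $m\ge0$, the coefficient $\nu_m:=\int\cos(m\theta)\,d\nu$ is nonzero exactly when $m\in\{k\}\cup\mathcal I_k$, where

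$$
\mathcal I_1:=\{m\ge5:\gcd(m,6)=1\},\qquad\mathcal I_k:=\{3k,5k,7k,\dots\}\quad(k\ge2).
$$

All nonzero $\nu_m$ have the same modulus. In what follows,

$$
\mathfrak b:=\mathfrak q_0-\lambda(k+1)\,(\cdot,\cdot)_{L^2(S,w)} .
$$

*Step 2. The left-hand side of (3.2) is at most $k+1$.* We use a test space of the kind introduced by Filonov [12]. Let $L\ne0$ be a homogeneous polynomial of degree $k+1$ that vanishes on the support of $\nu$. Then $\mathfrak b(\hat L,\cdot)=0$.

If $Q\neq0$ is homogeneous of degree $l\le k-1$, then $\check Q|_S$ is an eigenfunction of $\mathfrak q_0$ restricted to the functions with zero trace. Its eigenvalue is $\lambda(l+2s)<\lambda(k+1)$.

Consider the span of $\hat L|_S$ and all $\check Q|_S$ with $Q\in\mathbb P_{k-1}$ of parity $k-1$. It has dimension $n_{k-1}+1$, and its elements have parity $k+1$. They satisfy $\mathfrak b(\psi,\psi)\le0$ and $\int\psi^2d\sigma=0$. The min-max principle proves the claim for every $M$.

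*Step 3. A Green function.* Let $\mathbb Y_k\subset\mathbb Y$ be the subspace of parity $k$. By (3.1), $\lambda(k+1)$ is not an eigenvalue of $\mathfrak q_0$ on $\mathbb Y_k$. So there is a unique $g\in\mathbb Y_k$ with

$$
\mathfrak b(g,\chi)=\int\chi\,d\nu\qquad\forall\chi\in\mathbb Y_k .
$$

We compute $\beta:=\mathfrak b(g,g)$. For $m\in\{k\}\cup\mathcal I_k$, set $a_m:=\frac{m-k-1}2$ and $b_m:=\frac{m+k+3}2-s$. Separation of variables shows that

$$
|X|^{k+1-m}|x|^m\cos(m\theta)\;{}_2F_1\big(a_m,b_m;m+1;|x|^2/|X|^2\big)
$$

solves $\operatorname{div}(w\nabla U)=0$ in $\mathbb R^3_+$. By the connection formula [17, §15.8], the hypergeometric factor on $S$ equals

$$
\frac{m!\,\Gamma(s)}{\Gamma(a_m+s)\Gamma(b_m+s)}F_1(y^2)+\frac{m!\,\Gamma(-s)}{\Gamma(a_m)\Gamma(b_m)}\,y^{2s}F_2(y^2),
$$

where $F_1,F_2$ are analytic near $0$ and $F_1(0)=F_2(0)=1$. No gamma function is evaluated at a pole, because $a_m\in\frac12+\mathbb Z$.

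Normalize this solution so that its restriction $\chi_m\in\mathbb Y_k$ has trace $\cos(m\theta)$. Computing $-w\,\partial_yU$ at $y=0$ gives

$$
\mathfrak b(\chi_m,\chi)=\Lambda_m\int_{\mathbb S^1}\chi\cos(m\theta)\,d\theta,\qquad
\Lambda_m:=4^s\,\frac{\Gamma(a_m+s)\Gamma(b_m+s)}{\Gamma(a_m)\Gamma(b_m)} .
$$

The choice $\chi=g$ yields $\int g\cos(m\theta)\,d\theta=\nu_m/\Lambda_m$. The Fourier series of the trace of $g$ converges uniformly, so

$$
\beta=\int g\,d\nu=\frac{\nu_k^2}\pi\Big(\frac1{\Lambda_k}+\sum_{m\in\mathcal I_k}\frac1{\Lambda_m}\Big).
$$

*Step 4. $\beta<0$.* Since $a_k=-\frac12$ and $s>\frac12$, we have $\Lambda_k<0$. For $m\in\mathcal I_k$ we have $a_m\ge\frac32$. The inequalities of Kershaw [15] and Wendel [23] give

$$
\Big(t-\frac{1-s}2\Big)^s\le\frac{\Gamma(t+s)}{\Gamma(t)}\le t^s\qquad\big(t\ge\tfrac32\big).
$$

Consequently,

$$
|\Lambda_k|\le\frac{\Gamma(s-\frac12)}{2\sqrt\pi}(4k+6-4s)^s,\qquad
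\Lambda_m\ge\big(m^2-(k+2-s)^2\big)^s\quad(m\in\mathcal I_k).
$$

It therefore suffices to show that

$$
\Theta:=\frac{\Gamma(s-\frac12)}{2\sqrt\pi}\sum_{m\in\mathcal I_k}t_m^s<1,\qquad t_m:=\frac{4k+6-4s}{m^2-(k+2-s)^2}.
$$

Suppose first that $s<\frac56$. Then $k\ge k_s\ge2$, and $t_{(2l+1)k}\le3/(2kl^2)$ for $l\ge1$. Both $\Gamma(s-\frac12)$ and $\sum_ll^{-2s}$ are at most $2/(2s-1)$. By (1.4),

$$
\Theta\le\frac3{\sqrt\pi}\,(2s-1)^{-2}k^{-s}\le\frac3{2\sqrt\pi}<1 .
$$

Suppose now that $s\ge\frac56$. The numbers $t_m<1$ and $\Gamma(s-\frac12)$ decrease with $s$, so it is enough to bound $\Theta$ at $s=\frac56$. There the prefactor is $\Gamma(\frac13)/(2\sqrt\pi)<0.76$. We estimate the tails of the series by the midpoint inequality for convex functions.

For $k\ge2$, the number $t_{(2l+1)k}$ decreases with $k$, and for $k=2$ it is at most $\frac{32}3(4l+1)^{-2}$. Hence

$$
\sum_{m\in\mathcal I_k}t_m^{5/6}\le\Big(\frac{32}3\Big)^{5/6}\Big(5^{-5/3}+\frac38\,7^{-2/3}\Big)<1.25 .
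$$

For $k=1$ we have $t_m\le\frac{20}3(m-\frac12)^{-2}$. Treating the classes $m\equiv\pm1\pmod6$ separately,

$$
\sum_{m\in\mathcal I_1}t_m^{5/6}\le\Big(\frac{20}3\Big)^{5/6}\Big(4.5^{-5/3}+6.5^{-5/3}+\frac{7.5^{-2/3}+9.5^{-2/3}}4\Big)<1.25 .
$$

In both cases $\Theta<0.95$.

*Step 5. The right-hand side of (3.2) exceeds $k+1$.* Write $\psi\in\mathbb Y_k$ as $\psi=tg+\psi'$ with $\int\psi'd\nu=0$. Then $\mathfrak b(g,\psi')=0$ and $\int\psi\,d\nu=t\beta$. By the Cauchy–Schwarz inequality,

$$
\mathfrak b(\psi,\psi)+\int\psi^2d\sigma\ge t^2\Big(\beta+\frac{M\beta^2}{|\nu|(\mathbb S^1)}\Big)+\mathfrak b(\psi',\psi').
$$

Fix $M$ so that the coefficient of $t^2$ is positive.

If $\gamma^{[k]}_{n_k}(\sigma)\le k+1$, the left-hand side is nonpositive on a subspace of dimension $n_k$. On that subspace $\psi\mapsto\psi'$ is injective, and $\mathfrak b\le0$ on its image. Since $\beta<0$, adjoining $g$ produces a subspace of $\mathbb Y_k$ of dimension $n_k+1$ on which $\mathfrak b\le0$. This contradicts the last identity in (3.1). $\square$

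*Remark 3.2* (the range of $s$). Testing with the functions $\check Q$ gives $\gamma^{[k]}_{n_k}(\sigma)\le k+2s$ for every $\pi$-periodic $\sigma\ge0$, while monotonicity gives $\gamma^{[k+1]}_{n_{k-1}+1}(\sigma)\ge k+1$. So the crossing (3.2) is impossible for $s\le\frac12$.

## 4. Fractional PDEs with finitely many point sources

### 4.1. Attainable profiles

We first describe the profiles that solutions of (1.6) can display at small scales.

**Definition 4.1** (attainable pair). Let $c\in\mathscr C$ and let $W$ be an entire $c$-solution. The pair $(c,W)$ is *attainable* if, for every $R>1$, there are $\tilde c\in\mathscr C$ vanishing outside $B$, a measure $\mu$, and $r>0$ such that

$$
B_{rR}\subset B,\qquad\tilde c^{\,r}=c\ \text{ in }B_R,\qquad\|U_{\tilde c,\mu}^r-W\|_{H_R}<1/R .
$$

A polynomial $P$ is *attainable* if $(0,\hat P)$ is.

Two properties follow directly from the definition.

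- **(P1)** If $(c,W)$ is attainable, so is $(c^r,tW^r)$ for all $r>0$ and $t\in\mathbb R$.
- **(P2)** Let $(c_n,W_n)$ be attainable and $c\in\mathscr C$. If $c_n=c$ on discs exhausting $\mathbb R^2$ and $W_n\to W$ locally, then $(c,W)$ is attainable.

Let $c,c'\in\mathscr C$ agree outside a bounded set. For an entire $c$-solution $W$, define $\mathcal T[c,c']W:=W+Z$, where

$$
Z\in\mathbb V:\qquad\mathcal E_{c'}(Z,V)=F(V):=-\int(c'-c)WV\,dx\quad\forall V\in\mathbb V .
\tag{4.1}
$$

Then $\mathcal T[c,c']W$ is an entire $c'$-solution. The map $\mathcal T[c,c']$ is linear. It is injective, because the only entire $c$-solution in $\mathbb V$ is zero. If $c$ and $c'$ are even, it preserves parity.

**Lemma 4.2** (change of potential). *If $(c,W)$ is attainable, so is $(c',\mathcal T[c,c']W)$.*

*Proof.* Take $R=n$ in Definition 4.1, and denote the dilated potential and solution by $c_n$ and $W_n$. For large $n$, the potential $c_n':=c_n+c'-c$ belongs to $\mathscr C$, equals $c'$ in $B_n$, and vanishes outside $B/r_n$. By (2.2), the dilated solution with this potential and the same measure is $W_n+Z_n$, where $Z_n\in\mathbb V(\Omega/r_n)\subset\mathbb V$ solves

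$$
\mathcal E_{c_n'}(Z_n,V)=F_n(V):=-\int(c'-c)W_nV\,dx\qquad\forall V\in\mathbb V(\Omega/r_n).
\tag{4.2}
$$

By (2.1), $F_n\to F$ in $\mathbb V'$, so $\{Z_n\}$ is bounded in $\mathbb V$. Every weak limit point satisfies (4.1) for compactly supported smooth $V$. Hence $Z_n\rightharpoonup Z$.

Weak lower semicontinuity on each disc gives $\liminf\int c_n'Z_n^2\ge\int c'Z^2$. Therefore

$$
\limsup\|Z_n\|_{\mathbb V}^2=\limsup\Big(F_n(Z_n)-\int c_n'Z_n^2\Big)\le F(Z)-\int c'Z^2=\|Z\|_{\mathbb V}^2 .
$$

Thus $Z_n\to Z$ in $\mathbb V$, and $W_n+Z_n\to W+Z$ locally. $\square$

We say that $c\in\mathscr C$ is of *type $\sigma$* if $c=c_\sigma$ near the origin and $\inf_\omega c>0$ for some disc $\omega$ with $0\notin\bar\omega$. On $\omega$ the potential can be perturbed with either sign. The next proof uses the duality between approximation and unique continuation, as in [13].

**Lemma 4.3** (local control of coefficients). *Let $c$ be of type $\sigma$, with $\omega$ as above. Let $W\ne0$ be an entire $c$-solution and $d\in\mathbb N$. There are $\eta_1,\dots,\eta_d\in C_0^\infty(\omega)$ such that, with*

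$$
\eta(t):=\sum_it_i\eta_i,\qquad W_t:=\mathcal T[c,c+\eta(t)]W,
$$

*the map $t\mapsto(\ell_j(W_t))_{j\le d}$ is a diffeomorphism near $0\in\mathbb R^d$.*

*Proof.* Choose $\rho$ so that $c=c_\sigma$ in $B_{2\rho}$ and $\omega\cap B_{2\rho}=\emptyset$. Formula (2.3) with $r=\rho$ defines linearly independent functionals $\ell_j\in\mathbb V'$.

The map $\eta\mapsto\mathcal T[c,c+\eta]W-W\in\mathbb V$ is smooth near $0\in L^\infty(\omega)$. Its derivative $Z_\eta$ at $0$ in the direction $\eta$ solves $\mathcal E_c(Z_\eta,V)=-\int\eta WV$. By the inverse function theorem, it suffices to show that $\eta\mapsto(\ell_j(Z_\eta))_{j\le d}$ maps $C_0^\infty(\omega)$ onto $\mathbb R^d$.

Suppose that $\ell=\sum_{j\le d}e_j\ell_j$ annihilates all these $Z_\eta$. Let $Y\in\mathbb V$ solve $\mathcal E_c(Y,\cdot)=\ell$. Then $\int\eta WY=0$ for every $\eta$, so $WY=0$ on $\omega$.

By (R1), (R2), and (R4), the trace of $W$ has no zeros on some smaller disc in $\omega$. The trace of $Y$ vanishes there. Since $Y$ is a $c$-solution away from $\{|X|=\rho\}$, (R4) and (R1) give $Y=0$ in $\{|X|>\rho\}$. Its trace on $\{|X|=\rho\}$ then vanishes, so $\mathcal E_c(Y,Y)=\ell(Y)=0$. Hence $\ell=0$, and all $e_j$ are zero. $\square$

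**Lemma 4.4** (lower order terms). *Let $(c,W)$ be attainable, with $c$ of type $\sigma$ and $W\ne0$. Suppose that the expansion of $W$ contains no exponent below $\gamma$, and let $W^\sharp$ be its part with exponent $\gamma$, possibly zero. Then $(c_\sigma,W^\sharp+W')$ and $(c_\sigma,W')$ are attainable for every combination $W'$ of modes with exponents below $\gamma$.*

*Proof.* Apply Lemma 4.3 with $d$ the number of exponents not exceeding $\gamma$. For small $r>0$, there is $t(r)\to0$ such that

$$
\ell_j(W_{t(r)})=r^{\gamma-\gamma_j}\ell_j(W')\quad(\gamma_j<\gamma),\qquad
\ell_j(W_{t(r)})=\ell_j(W)\quad(\gamma_j=\gamma).
$$

The functions $W_{t(r)}$ are bounded in $H_\rho$. By (2.4), for each $R$,

$$
\|r^{-\gamma}W_{t(r)}^r-W^\sharp-W'\|_{H_R}\lesssim r^{\gamma_{d+1}-\gamma}\to0 .
$$

The dilated potentials equal $c_\sigma$ in $B_{\rho/r}$. Lemma 4.2, (P1), and (P2) now show that $(c_\sigma,W^\sharp+W')$ is attainable. For the second claim, replace $W'$ by $nW'$, divide by $n$, and use (P2). $\square$

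### 4.2. Changing the leading term

Let $\eta\ge0$ be bounded and supported in $\{2\le|x|\le3\}$. For $\delta>0$ define $\mathcal M_\delta:\mathbb P_k\to\mathbb P_k$ by

$$
\mathcal M_\delta Q:=J_k\,\mathcal T[0,\delta\eta]\hat Q .
$$

By (4.1), $\mathcal T[0,\delta\eta]\hat Q=\hat Q-\delta Z+O(\delta^2)$, with the remainder measured in $\mathbb V$, where $\mathcal E_0(Z,V)=\int\eta QV$. By [4], the trace of $Z$ is a Riesz potential. Thus

$$
\mathcal M_\delta Q=Q-\delta J_kZ+O(\delta^2),\qquad Z(x,0)=\kappa_s\int\frac{\eta(\xi)Q(\xi)}{|x-\xi|^{2-2s}}\,d\xi,
\tag{4.3}
$$

with $\kappa_s>0$. We now compose many such small perturbations.

**Proposition 4.5** (arbitrary leading terms). *Let $k\ge1$. Suppose that $(c,W)$ is attainable, $c$ is of type $0$, $W\ne0$, and $J_{k-1}W=0$. Then every polynomial in $\mathbb P_k$ is attainable.*

*Proof.* After increasing $k$, we may assume that $P_0:=J_kW\ne0$. Let $\mathbb F$ be the space of homogeneous polynomials of degree $k$, which we also view as functions of $\theta$. Define

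$$
\mathcal K:=\{P\in\mathbb F:\ P+Q\text{ is attainable for all }Q\in\mathbb P_{k-1}\}.
$$

This set is closed and invariant under multiplication by real numbers. It contains $P_0$ by Lemma 4.4. We must show that $\mathcal K=\mathbb F$.

*Step 1. A reproducing kernel.* Let $C_\vartheta(\theta):=C_k^{(1-s)}(\cos(\theta-\vartheta))$, where $C_k^{(1-s)}$ is the Gegenbauer polynomial. We use three classical facts [17, Chapter 18]. First, if $\xi$ has angle $\vartheta$, the Taylor term of degree $k$ of $x\mapsto|x-\xi|^{2s-2}$ is $|\xi|^{2s-2-k}|x|^kC_\vartheta(\theta)$. Second, $C_\vartheta$ has $k$ simple zeros in $(\vartheta,\vartheta+\pi)$. Third,

$$
C_\vartheta(\theta)=\sum_{l=0}^k\frac{(1-s)_l(1-s)_{k-l}}{l!\,(k-l)!}\,e^{i(k-2l)(\theta-\vartheta)} .
$$

All coefficients are positive. Hence $\mathbb F$ has an inner product for which $\langle P,C_\vartheta\rangle=P(\vartheta)$ for all $P$ and $\vartheta$. The operators $E_\vartheta P:=P(\vartheta)C_\vartheta$ are then symmetric and positive semidefinite.

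*Step 2. Invariance of $\mathcal K$.* Let $0\le\phi\in C(\mathbb S^1)$ be nonzero, and take $\eta=\phi(\theta)\mathbf 1_{\{2<|x|<3\}}$. For small $\delta$ and $P\in\mathbb F$, there is a unique $Q_\delta\in\mathbb P_{k-1}$ such that

$$
A_\delta P:=\mathcal M_\delta(P+Q_\delta)\in\mathbb F .
$$

It depends linearly on $P$ and has size $O(\delta)$. By (4.3) and Step 1,

$$
A_\delta=I-\delta\kappa E+O(\delta^2),\qquad E:=\int_{\mathbb S^1}\phi(\vartheta)E_\vartheta\,d\vartheta,\qquad\kappa:=\kappa_s\int_2^3r^{2s-1}dr .
$$

Lemmas 4.2 and 4.4 give $A_\delta\mathcal K\subset\mathcal K$. Since $(A_{t/(\kappa n)})^n\to e^{-tE}$, we get $e^{-tE}\mathcal K\subset\mathcal K$ for $t\ge0$. Letting $\phi$ approach a sum of Dirac masses, we obtain the same inclusion for every finite sum $E=\sum_lE_{\vartheta_l}$.

*Step 3. Reaching a given polynomial.* Let $0\ne P\in\mathbb F$, and choose $\vartheta$ with $P_0(\vartheta)P(\vartheta)\ne0$. Set

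$$
P_1:=e^{tE_\vartheta}P=P+\frac{e^{t\|C_\vartheta\|^2}-1}{\|C_\vartheta\|^2}\,P(\vartheta)\,C_\vartheta .
$$

For large $t$ the second term dominates. We fix $t$ so that $\langle P_0,P_1\rangle\ne0$ and $P_1$ has $k$ distinct zeros $\vartheta_1,\dots,\vartheta_k$ in $(\vartheta,\vartheta+\pi)$.

The kernel of $E=\sum_lE_{\vartheta_l}$ consists of the elements of $\mathbb F$ that vanish on these $k$ lines. It is therefore spanned by $P_1$, and

$$
\lim_{t'\to\infty}e^{-t'E}P_0=\frac{\langle P_0,P_1\rangle}{\|P_1\|^2}\,P_1 .
$$

By Step 2, $P_1\in\mathcal K$, and then also $P=e^{-tE_\vartheta}P_1\in\mathcal K$. $\square$

### 4.3. Raising the vanishing order

**Proposition 4.6** (all polynomials are attainable). *If $N\ge N_s$, every polynomial is attainable.*

*Proof.* We argue by induction on the degree.

*Step 1. Degree $k_s$.* The functions $U_{0,\mu}$ form an $N$-dimensional space, and no nonzero element vanishes near the origin. Choose a basis $U_1,\dots,U_N$ adapted to the filtration by vanishing order. Its leading terms $\hat P_1,\dots,\hat P_N$, of degrees $d_1,\dots,d_N$, are then linearly independent. By (2.4),

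$$
\sum_ie_ir^{-d_i}U_i^r\to\sum_ie_i\hat P_i\quad\text{locally as }r\to0 .
$$

So every $P$ in the span of the $P_i$ is attainable.

Let $\eta:=\mathbf 1_{\{2<|x|<3\}}$. Since $N>\dim\mathbb P_{k_s-1}$, some $P\ne0$ in this span satisfies $J_{k_s-1}\mathcal T[0,\eta]\hat P=0$. Lemma 4.2 and Proposition 4.5 show that all of $\mathbb P_{k_s}$ is attainable.

*Step 2. Switching on the crossing potential.* Suppose that all of $\mathbb P_k$ is attainable, with $k\ge k_s$. Take $\sigma$ from Theorem 3.1 and set

$$
c_1:=c_\sigma\mathbf 1_{B_1},\qquad c_2:=c_\sigma-c_1,\qquad\gamma:=\gamma^{[k]}_{n_k}(\sigma).
$$

Both potentials are even. The first is of type $\sigma$ and the second is of type $0$.

The polynomials in $\mathbb P_k$ of parity $k$ form a space of dimension $n_k$. So there is such a polynomial $Q\ne0$ for which $W_1:=\mathcal T[0,c_1]\hat Q$ contains none of the first $n_k-1$ modes of parity $k$. By symmetry it contains no mode of the other parity. Hence $W_1\ne0$ contains no exponent below $\gamma$.

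By Lemma 4.2, Lemma 4.4, and (3.2), the pair $(c_\sigma,W')$ is attainable for every $W'$ in the span of the first $n_{k-1}+1$ modes of parity $k+1$.

*Step 3. Switching it off.* For such a $W'$, set $W_2:=\mathcal T[c_\sigma,c_2]W'$. The polynomial $J_kW_2$ has parity $k+1$, so it lies in a space of dimension $n_{k-1}$. We can thus choose $W'\ne0$ with $J_kW_2=0$. Then $W_2\ne0$, and $(c_2,W_2)$ is attainable by Lemma 4.2. Proposition 4.5 shows that all of $\mathbb P_{k+1}$ is attainable. $\square$

It remains to pass from approximate profiles to exact Taylor polynomials and smooth potentials.

**Theorem 4.7** (prescribed Taylor polynomials). *Let $s\in(\frac12,1)$ and $N\ge N_s$. Let $B$ be an open disc with center $x_0$ and $\bar B\subset\Omega\setminus\mathcal D$. For all $k\in\mathbb N$, $0\ne P\in\mathbb P_k$, and $\varepsilon>0$, there are $0\le c\in C_0^\infty(B\setminus\{x_0\})$, a measure $\mu$ supported in $\mathcal D$, and $r>0$ such that the solution of (1.6) satisfies*

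$$
p(x_0+rx)=P(x)+O(|x|^{k+1}),\qquad\max_{|x|\le1}|p(x_0+rx)-P(x)|\le\varepsilon .
$$

*Proof.* As before, $x_0=0$.

*Step 1. A stable limit configuration.* Fix a nonzero $0\le\eta\in C_0^\infty(\{2<|x|<3\})$. For small $\delta>0$, set

$$
c_*:=\delta\eta,\qquad Q:=\mathcal M_\delta^{-1}P,\qquad W:=\mathcal T[0,c_*]\hat Q .
$$

The pair $(c_*,W)$ is attainable by Proposition 4.6 and Lemma 4.2. Also $J_kW=P$, and $W\to\hat P$ in $H_2$ as $\delta\to0$.

Apply Lemma 4.3 with $d=\dim\mathbb P_k$ and $\omega\subset\{2<|x|<3\}$. On a small closed ball $T\subset\mathbb R^d$ centered at $0$, the map $t\mapsto J_kW_t$ has Brouwer degree $\pm1$ at $P$. By choosing $\delta$ and then $T$ small, we make $\sup_T\|W_t-\hat P\|_{H_2}$ as small as we wish.

*Step 2. Return to $\Omega$.* Let $W_{n,t}$ be the dilated solutions constructed in the proof of Lemma 4.2 for $c'=c_*+\eta(t)$. They depend continuously on $t$.

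If $t_n\to t$ in $T$, that proof also gives $W_{n,t_n}\to W_t$ in $H_2$. Indeed, the corrections $Z_n$ remain bounded, and (4.2) changes only by the functional

$$
V\mapsto\int\eta(t_n-t)\,(W_n+Z_n)V\,dx,
$$

which tends to zero in $\mathbb V'$. By compactness, $W_{n,t}\to W_t$ in $H_2$ uniformly on $T$. Fix a large $n\ge5$.

*Step 3. Smoothing.* The potential of $W_{n,t}$ is $c_*+\eta(t)+c^{\rm out}$. Here $c^{\rm out}\ge0$ is bounded, independent of $t$, and vanishes almost everywhere outside the annulus $O:=(B/r_n)\setminus\bar B_4$.

Replace $c^{\rm out}$ by a nonnegative $c^{\rm sm}\in C_0^\infty(O)$, and denote the resulting solutions by $\widetilde W_t$. The energy estimate for (4.2) and the $L^4$ trace bound give

$$
\|\widetilde W_t-W_{n,t}\|_{\mathbb V}\lesssim\|c^{\rm sm}-c^{\rm out}\|_{L^2(O)}\,\|W_{n,t}\|_{L^4(O)} .
$$

This can be made arbitrarily small, uniformly on $T$.

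The continuous map $t\mapsto J_k\widetilde W_t$ is now uniformly close to $t\mapsto J_kW_t$, so it has nonzero degree at $P$. Hence $J_k\widetilde W_t=P$ for some $t\in T$. The corresponding potential is smooth, nonnegative, and compactly supported in $(B/r_n)\setminus\bar B_2$. Undo the dilation. The first assertion follows from (2.6), and the second from (R2) applied to $\widetilde W_t-\hat P$. $\square$

## 5. The optimal control problem

In this section $s\in(\frac12,1]$ and $0\le c\in C_0^\infty(\Omega)$. Hidden constants may depend on the data and on $K$, but not on $\alpha$ or $q$.

### 5.1. First order optimality conditions

Let $G_z\in L^2(\Omega)$ solve (1.6) with $\mu=\delta_z$. Then $\mathcal Sq(z)=\int_\Omega G_zq$, and the adjoint state of $q_\alpha$ is

$$
p_\alpha=\sum_{z\in\mathcal D}(\mathcal Sq_\alpha(z)-u_z)\,G_z .
$$

With $h:=q-q_\alpha$, we have the exact expansion

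$$
j_\alpha(q)-j_\alpha(q_\alpha)=\int_\Omega(p_\alpha+\alpha q_\alpha)h+\frac\alpha2\|h\|_{L^2(\Omega)}^2+\frac12\sum_{z\in\mathcal D}|\mathcal Sh(z)|^2 .
\tag{5.1}
$$

For $\alpha>0$, optimality is equivalent to $q_\alpha=\Pi_{[-1,1]}(-p_\alpha/\alpha)$, where $\Pi$ is the pointwise projection. For $\alpha=0$, it is equivalent to $q_0=-\operatorname{sign}p_0$ on $\{p_0\ne0\}$.

In both cases $(p_\alpha+\alpha q_\alpha)h=(|p_\alpha|-\alpha)_+|h|$ for $q\in\mathbb Q_{ad}$. Since $|h|\le2$,

$$
j_\alpha(q)-j_\alpha(q_\alpha)\ge\frac12\int_\Omega|p_\alpha|h^2+\frac12\sum_{z\in\mathcal D}|\mathcal Sh(z)|^2 .
\tag{5.2}
$$

We also have

$$
\big[j_0(q_\alpha)-j_0(q_0)\big]+\big[j_\alpha(q_0)-j_\alpha(q_\alpha)\big]=\frac\alpha2\big(\|q_0\|_{L^2(\Omega)}^2-\|q_\alpha\|_{L^2(\Omega)}^2\big)\le\frac\alpha2|\Omega|,
\tag{5.3}
$$

and both brackets are nonnegative.

### 5.2. Growth estimates

Suppose that the desired values are unreachable. Then $p_0\ne0$ is smooth in $\Omega\setminus\mathcal D$, and its zeros there have finite order. This follows from (R3) for $s<1$ and from classical unique continuation for $s=1$. In particular, $p_0\ne0$ almost everywhere. By (5.2) and (5.3), $q_0$ is unique and $q_\alpha\to q_0$ in $L^2(\Omega)$.

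The next two results follow from standard arguments (cf. [6, 7, 22]). They provide the comparison for our lower bounds.

**Proposition 5.1** (growth for fixed data). *Let the desired values be unreachable, and let $K\subset\Omega\setminus\mathcal D$ be compact with nonempty interior. Let $k<\infty$ be the largest vanishing order of $p_0$ on $K$. For small $\alpha\ge0$,*

$$
\mathfrak g_\alpha(2k+2,K)\gtrsim1,\qquad\|q_\alpha-q_0\|_{L^2(K)}\lesssim\alpha^{1/(2k+2)} .
$$

*Proof.* By (5.2) and (5.3), $\mathcal Sq_\alpha(z)\to\mathcal Sq_0(z)$ for each $z$. Hence $p_\alpha\to p_0$ with all derivatives near $K$. If $k=0$, both claims follow at once from (5.2) and (5.3).

Let $k\ge1$. Near each point of $K$, some directional derivative of $p_\alpha$ of order at most $k$ is bounded away from zero, uniformly for small $\alpha$. If $|f^{(l)}|\ge\delta$ on an interval and $l\ge1$, then $|\{|f|\le t\}|\le C_l(t/\delta)^{1/l}$; see [5]. Fubini's theorem and a finite covering give $|K\cap\{|p_\alpha|\le t\}|\lesssim t^{1/k}$.

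Therefore, for $|h|\le2$ and $t>0$,

$$
\|h\|_{L^2(K)}^2\lesssim t^{1/k}+t^{-1}\int_\Omega|p_\alpha|h^2 .
$$

Optimizing in $t$ yields $\|h\|_{L^2(K)}^{2k+2}\lesssim\int_\Omega|p_\alpha|h^2$. Now use (5.2) and (5.3). $\square$

**Corollary 5.2** (the case $s=1$). *In the setting of Proposition 5.1, let $s=1$. Then $\{p_0\ne0\}$ has at most $N$ components, and $k\le N-1$. Consequently, for small $\alpha\geq 0$,*

$$
\mathfrak g_\alpha(2N,K)\gtrsim1,\qquad\|q_\alpha-q_0\|_{L^2(K)}\lesssim\alpha^{1/(2N)} .
$$

*Proof.* We view $p_0$ as a continuous function $\bar\Omega\to[-\infty,\infty]$ that vanishes on $\partial\Omega$. Since $c\ge0$, the maximum principle shows that each component of $\{p_0\ne0\}$ contains a point of $\mathcal D$.

At a zero of order $k\ge1$, the leading Taylor term is harmonic. So $2k$ short segments leave this zero, with $p_0$ alternating in sign from one to the next. Suppose that they enter $n\le N$ components. In each component, join their endpoints by a tree and contract it to a point.

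This gives a connected plane bipartite multigraph with $n+1$ vertices and $2k$ edges. It has no face of length two, because consecutive segments have opposite signs. Thus it has at most $k$ faces, and Euler's formula gives $n\ge k+1$. $\square$

### 5.3. Lower bounds

**Theorem 5.3** (no uniform exponent). *Let $s\in(\frac12,1)$ and $N\ge N_s$. Let $K\subset\Omega\setminus\mathcal D$ be compact with nonempty interior, and let $k\ge1$ be an integer. There are $0\le c\in C_0^\infty(\Omega)$ and unreachable desired values such that:*

1. *$\mathfrak g_0(\tau,K)=0$ for $2\le\tau<k+2$;*
2. *$\|q_\alpha-q_0\|_{L^2(K)}\gtrsim\alpha^{1/k}$ for small $\alpha>0$;*
3. *for each $\tau\ge2$, $\ \mathfrak g_\alpha(\tau,K)\lesssim\alpha^{1-\tau/k}$ for small $\alpha>0$.*

*Assertions 1 and 3 remain true if (1.3) is required only in an $L^2(\Omega)$-ball of fixed radius about $q_\alpha$.*

*Proof.* Place the origin in the interior of $K$.

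*Step 1. The data.* Apply Theorem 4.7 with $P=|x|^k\cos(k\theta)$ and multiply $\mu$ by $r^k$. We obtain $c$ and $\mu\ne0$ with

$$
p(x)=|x|^k\cos(k\theta)+O(|x|^{k+1}).
$$

Set $q_0:=-\operatorname{sign}p$ and $u_z:=\mathcal Sq_0(z)-\mu_z$. Then $p$ is the adjoint state of $q_0$, so $q_0$ minimizes $j_0$. The desired values are unreachable, because $j_0(q_0)=\frac12\sum_z\mu_z^2>0$.

Let $\mathsf R$ be the rotation by $\pi/k$, and let $\Sigma_\rho:=\{0<|x|<\rho,\ |\theta|<\pi/(3k)\}$. For small $\rho$, we have $q_0=-(-1)^l$ on each of the disjoint sectors $\mathsf R^l\Sigma_\rho$, $0\le l<2k$.

The alternating sum over these rotations annihilates $\mathbb P_{k-1}$, whose elements have angular frequencies of modulus less than $k$. Since each $G_z$ is smooth near the origin, Taylor's formula gives

$$
\Big|\sum_{l=0}^{2k-1}(-1)^lG_z(\mathsf R^lx)\Big|\lesssim|x|^k .
\tag{5.4}
$$

*Step 2. Assertion 1.* Let $h:=\sum_l(-1)^l\mathbf 1_{\mathsf R^l\Sigma_\rho}$. For small $\rho$ we have $q_0+h\in\mathbb Q_{ad}$ and $\|h\|_{L^2(K)}^2=\frac23\pi\rho^2$. By (5.4), $|\mathcal Sh(z)|\lesssim\rho^{k+2}$, and likewise $\int ph\lesssim\rho^{k+2}$. Hence (5.1) gives

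$$
j_0(q_0+h)-j_0(q_0)\lesssim\rho^{k+2}\lesssim\|h\|_{L^2(K)}^{k+2}.
$$

Letting $\rho\to0$ proves the claim.

*Step 3. Assertion 2.* The coefficients of $p_\alpha$ with respect to the $G_z$ are bounded uniformly in $\alpha$. By (5.4), there is $C>0$ such that

$$
\sum_{l=0}^{2k-1}(-1)^lp_\alpha(\mathsf R^lx)\le C\rho^k\qquad\forall x\in\Sigma_\rho .
$$

Choose $\rho$ with $C\rho^k=\alpha$. For each $x\in\Sigma_\rho$, at least one term of the sum is at most $\alpha/2$. For that index $l$, the projection formula gives $(-1)^lq_\alpha(\mathsf R^lx)\ge-\frac12$, whereas $(-1)^lq_0(\mathsf R^lx)=-1$. Therefore

$$
\|q_\alpha-q_0\|_{L^2(K)}^2\ge\tfrac14|\Sigma_\rho|\gtrsim\alpha^{2/k}.
$$

*Step 4. Assertion 3.* Take $q=q_0$ in (1.3). By (5.3) and Step 3,

$$
\mathfrak g_\alpha(\tau,K)\le\frac{\alpha|\Omega|}{2\|q_0-q_\alpha\|_{L^2(K)}^\tau}\lesssim\alpha^{1-\tau/k}.
$$

Finally, the $L^2(\Omega)$-distance between the competitor and the minimizer tends to zero in both Step 2 and Step 4. This proves the last statement. $\square$

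Choosing $k>\tau\max\{1,1/\varepsilon\}$ gives (1.5). The bound on the number of components in Corollary 5.2 fails as well.

**Corollary 5.4** (switching structure). *Let $s\in(\frac12,1)$ and $N\ge N_s$. For every $n$ there are $0\le c\in C_0^\infty(\Omega)$ and unreachable desired values such that $\{p_0<0\}$, which equals $\{q_0=1\}$ up to a null set, has at least $n$ components.*

*Proof.* Choose $n$ disjoint closed discs in $B_1$. By the Weierstrass theorem, there is a polynomial $P$ that exceeds $1$ on their boundaries and is less than $-1$ at their centers. Apply Theorem 4.7 with $\varepsilon=\frac12$, and define the desired values as in Step 1 of the preceding proof. $\square$
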